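# Optimal Lattice Hashing from Tensor Powers of the Leech Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the Voronoi cells of the tensor powers of the Leech lattice become round: their normalized second moments converge to $1/(2\pi e)$, the limiting value for Euclidean balls. Consequently, for every fixed $c>1$ and $\epsilon>0$, hashing with a large enough power achieves the locality-sensitive hashing exponent $1/c^2+\epsilon$. These lattices also correct Gaussian noise up to the Poltyrev limit, in the mean-square sense. The same holds for the powers of any $b$-dimensional lattice whose automorphism group is absolutely irreducible and preserves no $b$-dimensional unital $*$-algebra of matrices. The results follow from a roundness criterion for lattices with an irreducible automorphism group, which involves only the invariants of order four. They are asymptotic: we give neither a rate of convergence nor a polynomial-time decoder.

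## 1. Introduction

Locality-sensitive hashing (LSH) [11] reduces $c$-approximate near neighbor search to the design of a random partition of space. The quality of the partition is summarized by an exponent $\rho$, and a query among $n$ points takes time roughly $n^\rho$. In Euclidean space, Andoni and Indyk [2] reached $\rho\to1/c^2$ by carving out random balls. This is optimal in high dimension for data-independent partitions whose collision probabilities are not exponentially small [17]. Data-dependent methods do better [3].

The same paper proposed a structured alternative: project to $\mathbb R^t$ and round to the nearest point of a lattice. For the Leech lattice $\Lambda_{24}$, simulations gave $\rho\le0.37$ at $c=2$, against the ideal $0.25$. The authors attributed this to the symmetry of the lattice, which should make its Voronoi cell round.

Can the Leech lattice be continued into higher dimensions so as to close this gap? Direct sums cannot do it, since they only concatenate independent hash functions. The other standard product is the tensor product, whose generator matrix is the Kronecker product of those of its factors. For a proper linear code, tensor powers drive the rate to zero. For lattices, we show that they can converge to the optimum.

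Round lattices have long been known to exist by averaging [20]. Averaging also gives the optimal LSH exponent, as shown by Chandrasekaran, Dadush, Gandikota and Grigorescu [5], and the asymptotically least surface area among convex lattice tiles [16]. Polar lattices are round as well [14], and are assembled from codes tuned to a Gaussian channel. To our knowledge, roundness was not known for the tensor powers of any fixed lattice, where there is nothing to randomize or tune.

| Paper | Lattices | Guarantee | Method |
|---|---|---|---|
| [2] | $\Lambda_{24}$ | $\rho\le0.37$ at $c=2$ | simulation |
| [5] | random | $\rho\to1/c^2$ | averaging |
| [14] | polar | round | tuned multilevel codes |
| here | $\Lambda_{24}^{\otimes m}$, $E_8^{\otimes m}$, $A_4^{\otimes m}$, … | round, $\rho\to1/c^2$ | one fixed base lattice |

**Figure 1.** Lattices for hashing and quantization.

**Our results.** Call a lattice $B\subset\mathbb R^b$ *mixing* if

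- $\mathrm{Aut}(B)$ is irreducible over $\mathbb C$, and
- no unital $*$-subalgebra of $M_b(\mathbb C)$ of dimension $b$ is invariant under conjugation by $\mathrm{Aut}(B)$.

The lattices $\Lambda_{24}$, $E_8$ and $A_b$ for $b\ge4$ are mixing. Some such hypothesis is necessary. The group of $\mathbb Z^b$ preserves the diagonal matrices, and every power of $\mathbb Z^b$ has a cubical cell.

For every mixing $B$ of covolume one, Theorem 3.5 shows the following as $m\to\infty$.

1. The normalized second moment of $B^{\otimes m}$ tends to $1/(2\pi e)$.
2. Under Gaussian noise of fixed variance below $1/(2\pi e)$, the Poltyrev limit [18], nearest-point decoding has vanishing mean squared error per coordinate.
3. For fixed $c$ and $\epsilon$, and a suitable scale, the LSH exponent is eventually at most $1/c^2+\epsilon$.

These are instances of Theorem 3.4, which needs no product structure. It says that if lattices with irreducible automorphism groups fail to be round, then the groups preserve 4-tensors with the spectral shape of $\sum_i e_i^{\otimes4}$.

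The results have limits. We do not prove that the block error probability vanishes. We do not improve the best query time for near neighbor search, and for decoding we rely on the general $2^{O(t)}$-time algorithm [15].

### 1.1 Techniques

Let $Z$ be a standard Gaussian vector. The second moment of the Voronoi cell is the limit of $\mathbb E\,\mathrm{dist}(\sigma Z,\Lambda)^2$ as $\sigma\to\infty$. While this quantity is still growing, some Lipschitz periodic map $\psi$ is correlated with the noise. Our main lemma says that slightly smaller noise is then almost determined by its residue modulo $\Lambda$. An entropy count forbids this above variance $1/(2\pi e)$, so the growth must stop there. This outline, a sharp transition located by an entropy identity, is the one used for Reed–Muller codes [12, 19].

To prove the transition, we split $\psi$ into a linear and a nonlinear part. We write the nonlinear part as an orthogonal sum of multilinear expressions in simpler maps, much as one decomposes a connectivity function along its small cuts [8]. The simpler maps can be read off from derivatives of $\psi$, so they are periodic. The nonlinear part therefore behaves like a periodic map, and then so does the linear part.

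For $\mathbb Z^t$ this argument fails, as the coordinatewise sine shows. Coordinatewise multiplication is associative, so one term can be factored in many ways. Such ambiguity produces a large triangular tensor network. A Cauchy–Schwarz argument, analogous to one of Gowers and Long [9] for partially associative operations, turns the triangle into an invariant 4-tensor. For tensor powers, we exclude that invariant using the equality case of strong subadditivity of quantum entropy [10].

## 2. Preliminaries

### 2.1. Notation

We write $V=\mathbb R^t$ and $\sigma_0^2=1/(2\pi e)$. The vector $Z$ is standard Gaussian in $V$, and $\gamma_s$ is the density of $\sqrt sZ$.

Let $\Lambda\subset V$ have covolume one, and let $U$ be uniform in its Voronoi cell $\mathcal V$. The *normalized second moment* is $G(\Lambda)=\mathbb E|U|^2/t$. Since $U$ has entropy zero, $G(\Lambda)\ge\sigma_0^2$. A sequence of lattices is *round* if $G\to\sigma_0^2$. The ball of volume one has radius $r_t$ with $r_t^2/t\to\sigma_0^2$, so a round cell has almost all its volume within distance $(1+o(1))r_t$ of the origin.

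The factors of a tensor product are called *legs*, and $|T|$ is the Euclidean length of a tensor $T$. For a nonempty proper set $S$ of legs, the *$S$-flattening* of $T$ is the matrix with rows indexed by $S$ and columns by the other legs.

**Definition 2.1.** For a finite group $\Gamma\subset O(t)$, let $\alpha(\Gamma)$ be the maximum of $|R|^2/t$ over the $\Gamma$-invariant $R\in V^{\otimes4}$ whose $\{1,2\}$- and $\{1,4\}$-flattenings both have operator norm at most $1$ and nuclear norm at most $t$.

We have $1/t\le\alpha\le1$, where the lower bound comes from $I\otimes I/t$. For $\mathrm{Aut}(\mathbb Z^t)$, the tensor $\sum_ie_i^{\otimes4}$ gives $\alpha=1$.

We need two facts about smooth vector-valued maps on $V$ with polynomially bounded derivatives. Write $\varphi_k=\mathbb E\nabla^k\varphi(Z)$.

**Fact 2.2 (Hermite expansion).** *We have $\mathbb E\langle\varphi(Z),\psi(Z)\rangle=\sum_k\langle\varphi_k,\psi_k\rangle/k!$. If $Z'$ is a standard Gaussian with correlation $\theta$ to $Z$, then $\mathbb E[\varphi(Z')\mid Z]$ has coefficients $\theta^k\varphi_k$.*

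Next take maps $\varphi^0,\dots,\varphi^r$ and jointly Gaussian standard vectors $Z_0,\dots,Z_r$ with $\mathrm{Cov}(Z_i,Z_j)=C_{ij}I$. For a loopless multigraph $\Delta$ on $\{0,\dots,r\}$, place $\nabla^{\deg j}\varphi^j(Z_j)$ at vertex $j$ and contract two derivative legs along each edge. Call the result $N_\Delta$. Its legs are the $r+1$ outputs. Define $\bar N_\Delta$ in the same way from the constant tensors $\varphi^j_{\deg j}$.

**Fact 2.3 (Diagram and forest formulas [4, 1]).** *Differentiating $\mathbb EN_\Delta$ in $C_{ij}$ adds an edge $ij$ to $\Delta$. Let $\kappa(\theta)$ be the joint cumulant tensor of the $\varphi^j(Z_j)$ when $C_{ij}=\theta$ for all $i\ne j$. Then*

$$\kappa(\theta)=\theta^r\sum_{\text{spanning trees }\Delta}\ \int_{[0,1]^{\Delta}}\mathbb EN_\Delta\,dx,$$

*where inside the integral $C_{ij}$ is $\theta$ times the least $x_e$ on the path from $i$ to $j$. These matrices $C$ are positive semidefinite. The Taylor series of $\kappa$ at $0$ is the sum of $\theta^{|\Delta|}\bar N_\Delta/\prod_{i<j}\Delta_{ij}!$ over connected $\Delta$, where $\Delta_{ij}$ are the edge multiplicities and $|\Delta|$ is their sum.*

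### 2.2. Problem definition

In the *$c$-approximate near neighbor* problem we preprocess $n$ points of $\mathbb R^d$. Given a query within distance $1$ of one of them, we must return, with constant probability, a point within distance $c$.

### 2.3. Locality-Sensitive Hashing

A random function $h$ on $\mathbb R^d$ is *$(1,c,p_1,p_2)$-sensitive* if points within distance $1$ collide with probability at least $p_1$, and points at distance at least $c$ collide with probability at most $p_2$. Its exponent is $\rho=\ln p_1/\ln p_2$. When $p_1>p_2$ are constants and $h$ takes time $O(d)$, it yields query time $O(dn^\rho\log n)$ and space $O(dn+n^{1+\rho})$ [11].

## 3. Main construction

### 3.1. The LSH family

We apply the lattice scheme of [2] to $\Lambda=B^{\otimes m}$, which has dimension $t=b^m$.

> **Initialization.** Draw a $t\times d$ matrix $A$ with independent $N(0,w^2)$ entries, and a shift $y$ uniform modulo $\Lambda$.
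>
> **Evaluation.** Let $h(p)$ be the point of $\Lambda$ nearest to $Ap+y$.

**Figure 2.** The hash family with lattice $\Lambda$ and scale $w$.

### 3.2. Analysis of the LSH family

The second moment controls the collision probabilities.

**Lemma 3.1.** *Let $\Lambda$ have covolume one and let $G=G(\Lambda)$. Points at distance $s/w$ collide with a probability $p(s)$ that is nonincreasing in $s$, and*

$$\left(\frac{1-s^2/(4G)}{2\pi eG}\right)^{t/2}\le p(s)\le\left(1+\frac{ts^2}{4r_t^2}\right)^{-t/2},$$

*where the lower bound assumes $s^2<2G$.*

The proof is in Appendix A. We next bound $\alpha$ for tensor powers.

**Lemma 3.2.** *Let $B$ be mixing. Let $\Gamma_m\subset\mathrm{Aut}(B^{\otimes m})$ be generated by the automorphisms of the individual factors and the permutations of the factors. Then $\Gamma_m$ is irreducible and $\alpha(\Gamma_m)\le e^{-\Omega(m)}$ for large $m$.*

*Proof.* An outer tensor product of absolutely irreducible representations is irreducible, which gives the first claim.

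Let $\mathcal I$ be the space of $\mathrm{Aut}(B)$-invariants in $(\mathbb C^b)^{\otimes4}$. View a unit vector $x\in\mathcal I$ as a pure state of four parties, with marginals $\omega$ and von Neumann entropies $S$. By Schur's lemma every one-party marginal is $I/b$. We claim that

$$\max\{S(12),S(14)\}>\ln b.\tag{1}$$

Suppose not. Strong subadditivity gives $S(12)+S(14)\ge S(1)+S(124)=2\ln b$. So equality holds, and both entropies equal $\ln b$. By [10], equality means that the first party splits as $\bigoplus_iL_i\otimes R_i$, with

$$\omega_{214}=\bigoplus_i p_i\,\omega_{2L_i}\otimes\omega_{R_i4}.$$

Since $\omega_1=I/b$, the marginals on $L_i$ and $R_i$ are multiples of the identity. Hence $\omega_{12}\in\mathcal A_0\otimes M_b$ and $\omega_{14}\in\mathcal A_0'\otimes M_b$, where $\mathcal A_0=\bigoplus_i\mathrm{End}(L_i)\otimes I$ and the prime denotes the commutant.

Let $\mathcal A\subset\mathcal A_0$ be the smallest unital $*$-algebra with $\omega_{12}\in\mathcal A\otimes M_b$. It is invariant under $\mathrm{Aut}(B)$, which permutes its simple blocks transitively by irreducibility. Thus $\mathbb C^b=\mathbb C^f\otimes\mathbb C^e\otimes\mathbb C^{e'}$, with $\mathcal A=\mathrm{diag}\otimes M_e\otimes I$.

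In $\omega_{12}$ the first of these three factors is classical and the third is independent and maximally mixed. The second can lower the entropy by at most $\ln e$. Therefore $S(12)\ge\ln b+\ln(e'/e)$. Likewise, $\omega_{14}\in\mathcal A'\otimes M_b$ gives $S(14)\ge\ln b+\ln(e/e')$. So $e=e'$ and $\dim\mathcal A=fe^2=b$. This contradicts the mixing hypothesis and proves (1).

By compactness and Dini's theorem, there are $q>2$ and $\eta>0$ such that, for every unit $x\in\mathcal I$, one of $\omega_{12},\omega_{14}$ has Rényi entropy of order $q/2$ at least $\ln b+\eta$. The corresponding flattening of $x$ has Schatten $q$-norm at most $\exp(-(\frac12-\frac1q)(\ln b+\eta))$.

Let $R$ be as in Definition 2.1. Both of its flattenings have dual Schatten norm at most $t^{1-1/q}$. Hölder's inequality gives

$$|\langle R,x^{\otimes m}\rangle|^2\le t\exp(-m\eta(1-2/q)).$$

Invariance places $R$ in $\mathrm{Sym}^m(\mathcal I)$, whose dimension is polynomial in $m$. As in the post-selection method [6], averaging over unit $x$ gives

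$$|R|^2=\dim\mathrm{Sym}^m(\mathcal I)\cdot\mathbb E_x|\langle R,x^{\otimes m}\rangle|^2\le te^{-\Omega(m)}.\qquad\square$$

For a lattice $\Lambda$, define the best estimate of the noise from its residue, and the fraction of the noise that it recovers:

$$e_\sigma(y)=\mathbb E[\sigma Z\mid\sigma Z\equiv y\bmod\Lambda],\qquad a(\sigma)=\frac{\mathbb E|e_\sigma(\sigma Z)|^2}{t\sigma^2}\in(0,1).$$

The following lemma is the core of the paper. It is proved in Section 4.

**Lemma 3.3.** *Let $\Gamma_m\subset\mathrm{Aut}(\Lambda_m)$ be irreducible over $\mathbb R$, with $\alpha(\Gamma_m)\to0$. For each $m$, let $\varphi:V\to V$ be $\Lambda_m$-periodic, $\Gamma_m$-equivariant and $O(1)$-Lipschitz. Then for fixed $0<\sigma<\sigma'$,*

$$(1-a(\sigma))\cdot\frac1t\,\mathbb E\,(\mathrm{div}\,\varphi)(\sigma'Z)\longrightarrow0.$$

**Theorem 3.4.** *Let $\Lambda_m$ be lattices of covolume one. Suppose that the groups $\Gamma_m\subset\mathrm{Aut}(\Lambda_m)$ are irreducible over $\mathbb R$ and $\alpha(\Gamma_m)\to0$. Then:*

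*(a) $G(\Lambda_m)\to1/(2\pi e)$.*

*(b) For fixed $0<\sigma<\sigma_0$, the lattice point $\lambda$ nearest to $\sigma Z$ satisfies $\mathbb E|\lambda|^2=o(t)$.*

*(c) For all $c>1$ and $\epsilon>0$ there is $w>0$ such that, for all large $m$, the family of Figure 2 has exponent at most $1/c^2+\epsilon$.*

*Proof.* We may add $-I$ to $\Gamma_m$. Since $\alpha\ge1/t$, we have $t\to\infty$.

*Bounds on $a$.* Let $\beta=(1-a)/a$. The linear Hermite coefficient of $e_\sigma(\sigma Z)/\sigma$ is $\mathbb E[e_\sigma e_\sigma^{\mathsf T}]/\sigma^2$, which equals $aI$ by irreducibility. The remainder is odd, so it has degree at least three, and its mean square is $ta(1-a)$.

For $0<\theta<1$, consider the periodic map $g=e_\sigma*\gamma_{(1-\theta^2)\sigma^2}$. By Fact 2.2, $g(\theta\sigma Z)/\sigma$ equals $\theta aZ$ plus an orthogonal term of mean square at most $\theta^6ta(1-a)$. No multiple of $g$ estimates $\theta\sigma Z$ better than $e_{\theta\sigma}$ does. Hence

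$$\beta(\theta\sigma)\le\theta^4\beta(\sigma).\tag{2}$$

Let $H(\sigma)\le0$ be the entropy of $\sigma Z\bmod\Lambda$. The gradient of its log-density is $-e_\sigma/\sigma^2$, so de Bruijn's identity reads $\sigma H'(\sigma)=ta(\sigma)$. For each lattice, $H(\sigma)-t\ln(\sigma/\sigma_0)\to0$ as $\sigma\to0$. Together with (2), this gives

$$\ln\frac{\sigma}{\sigma_0}\le\int_0^\sigma(1-a(s))\frac{ds}s\le\frac{\beta(\sigma)}4.\tag{3}$$

So $1-a(\sigma)$ is bounded away from zero for each $\sigma>\sigma_0$. Also $\beta(2\sigma_0)\ge1$, and (2) gives $a(\sigma)\le(2\sigma_0/\sigma)^4$ for $\sigma\ge2\sigma_0$.

*Part (a).* Put $f(y)=\mathrm{dist}(y,\Lambda)^2$ and $D(\sigma)=\mathbb Ef(\sigma Z)/t$. Then $D(\sigma)\le\sigma^2$ and $D(\infty)=G$. The map $\nabla f$ is periodic and $|\nabla f|^2=4f$ almost everywhere. Thus $D'=\mathbb E\langle\nabla f,e_\sigma\rangle/(t\sigma)\le2\sqrt{Da}$, and integration gives

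$$\sqrt G\le\sqrt{D(\sigma)}+4\sigma_0^2/\sigma\qquad(\sigma\ge2\sigma_0).\tag{4}$$

For $0<\eta\le1/2$, regularize $f$ in the manner of Lasry and Lions [13]:

$$f_\eta(y)=\sup_x\{f(x)-|x-y|^2/\eta\}.$$

The inequality $|p+q|^2\le|p|^2/\eta+|q|^2/(1-\eta)$ shows that $f\le f_\eta\le f/(1-\eta)$. Since $f(x)-|x|^2$ is concave, it also shows that $f(x)-|x-y|^2/\eta-|y|^2/(1-\eta)$ is jointly concave. Hence $f_\eta-|y|^2/(1-\eta)$ is concave, while $f_\eta+|y|^2/\eta$ is convex. So $\nabla f_\eta$ is $2/\eta$-Lipschitz. It is also periodic and equivariant.

By Lemma 3.3 and (3), for each $s>\sigma_0$,

$$\frac1t\frac d{ds}\mathbb Ef_\eta(sZ)=\frac st\,\mathbb E(\mathrm{div}\,\nabla f_\eta)(sZ)\longrightarrow0.$$

This derivative is bounded by $2s/\eta$. Dominated convergence gives $D(\sigma)\le D(\sigma_0)/(1-\eta)+o(1)$ for fixed $\sigma>\sigma_0$. Insert this in (4), and then let $\eta\to0$ and $\sigma\to\infty$. We obtain

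$$\sigma_0^2\le G\le D(\sigma_0)+o(1)\le\sigma_0^2+o(1).$$

This proves (a), and also that $D(\sigma_0)\to\sigma_0^2$.

*Part (b).* Let $y=\sigma Z$ and $\theta=\sigma_0/\sigma>1$. Since $2\langle y,\lambda\rangle\ge|\lambda|^2$,

$$f(\theta y)\le|\theta y-\lambda|^2\le|\theta y|^2-(\theta-1)|\lambda|^2.$$

Hence $(\theta-1)\mathbb E|\lambda|^2\le t(\sigma_0^2-D(\sigma_0))=o(t)$.

*Part (c).* Fix $x=w^2/(4\sigma_0^2)<1/2$. Lemma 3.1 and (a) give

$$\limsup_{m\to\infty}\rho\le\frac{-\ln(1-x)}{\ln(1+c^2x)}.$$

The right side tends to $1/c^2$ as $x\to0$. $\square$

**Theorem 3.5.** *Conclusions (a)–(c) hold for $\Lambda_m=B^{\otimes m}$ whenever $B$ is mixing and scaled to covolume one. In particular, they hold for the Leech lattice, for $E_8$, and for $A_b$ with $b\ge4$.*

*Proof.* Combine Lemma 3.2 and Theorem 3.4. In the examples, $M_b(\mathbb C)$ splits into irreducible representations of the following dimensions (see [7] for the first two):

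- $1+276+299$ for $\Lambda_{24}$;
- $1+28+35$ for $E_8$;
- $1+b+\frac{(b+1)(b-2)}2+\frac{b(b-1)}2$ for $A_b$.

The trivial representation occurs once, so the group is absolutely irreducible. Every other constituent has dimension at least $b$, so no invariant subspace containing $I$ has dimension $b$. $\square$

Taking $m$ to be a large constant depending on $c$ and $\epsilon$, we obtain a near neighbor structure based on $\Lambda_{24}^{\otimes m}$ with query time $O(dn^{1/c^2+\epsilon}\log n)$ and space $O(dn+n^{1+1/c^2+\epsilon})$.

## 4. Proof of the main lemma

### 4.1. Cuts of small rank

All objects in this section are sequences indexed by $m$. Each leg is a real Hilbert space with an orthogonal action of $\Gamma_m$. All tensors and operators are invariant, and the number of legs does not depend on $m$.

Fix a free ultrafilter, and write $\mathrm{Lim}$ for limits along it. It suffices to prove Lemma 3.3 for every such limit. On given legs, the tensors with $|T|=O(\sqrt t)$, modulo null vectors, form a Hilbert space with inner product

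$$(T,T')=\mathrm{Lim}\,\langle T,T'\rangle/t$$

and norm $\|\cdot\|$. Closures and convergence refer to this space.

Call $T$ *tame* if $|T|=O(\sqrt t)$ and all its flattenings have operator norm $O(1)$. Let $\mathcal T$ be the closure of the tame tensors. We use two observations throughout.

- Contracting two tame tensors along at least one leg gives a tame tensor, provided that each keeps a leg. Indeed, given a cut of the result into inputs and outputs, one tensor has an input and the other has an output. Apply their flattenings in that order. The length is at most the length of either tensor times a flattening norm of the other.
- If a leg of $T$ is $V$, then the flattening at that leg is $|T|/\sqrt t$ times an isometry, by Schur's lemma.

For a set $S$ of legs, let $Q_S$ be the orthogonal projection onto the closure of the tensors whose $S$-flattening has rank $O(t)$. Note that $Q_S=Q_{S^c}$.

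**Lemma 4.1.**

*(a) $Q_S$ commutes with operators of norm $O(1)$ that act only on legs in $S$, or only on legs outside $S$.*

*(b) $Q_S$ fixes every contraction of two tensors of length $O(\sqrt t)$, one carrying $S$ and the other $S^c$.*

*(c) Let $0\preceq A_N\preceq I$ act on $S$, with $|A_N|=O(\sqrt t)$ for each $N$. If the $S$-flattening of $(I-A_N)T$ has operator norm at most $\delta_N$, where $\delta_N\to0$, then $A_NT\to Q_ST$.*

*(d) $Q_S$ and $Q_{S'}$ commute if $S,S'$ are disjoint or nested.*

*(e) If $T$ is tame and $S_1,\dots,S_r$ are disjoint, then $Q_{S_1}\cdots Q_{S_r}T$ is a limit of tensors $(A_1\otimes\dots\otimes A_r)T$, where $A_j$ is a tame tensor acting on $S_j$. In particular, each $Q_S$ preserves $\mathcal T$.*

*Proof.* (a) Neither such an operator nor its adjoint increases the rank.

(b) The flattening has nuclear norm $O(t)$. Only $O(t/\delta)$ singular values exceed $\delta$, and the squares of the others sum to $O(\delta t)$.

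(c) By (a) and (b), $\|Q_ST-A_NT\|^2=((I-A_N)^2T,Q_ST)$. A matrix of operator norm $\delta_N$ has inner product at most $\delta_N\sqrt{Kt}\,|T'|$ with any $T'$ of rank $Kt$. Approximate $Q_ST$ by such a $T'$.

(d) It suffices to treat disjoint sets. In (c), take for $A_N$ the spectral projection of $TT^*$ onto $(1/N,\infty)$, where $T$ is flattened along $S$. By (a), $Q_S$ then preserves the range of $Q_{S'}$.

(e) Flatten $T$ along $S_j$, choose a constant $K$ with $TT^*\preceq KI$, and put $A_j=I-(I-TT^*/K)^N$. This is a polynomial in $TT^*$ without constant term, so it is tame. Apply (c) to each $j$, and telescope using (a). $\square$

### 4.2. An orthogonal decomposition

The next lemma is the only place in this section where $\alpha\to0$ is used.

**Lemma 4.2.** *Let $X,Y,Y'$ be tame, and form the triangle*

$$\Theta_{vab}=\sum_{y,z,w}X_{vyz}Y_{ayw}Y'_{bzw}.$$

*If one of its three free legs is $V$, then $\|\Theta\|=0$.*

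*Proof.* By symmetry, let $v$ index $V$. Write $X_v$ for the matrix slices of $X$, and put

$$R^X_{v_1v_2v_3v_4}=\mathrm{tr}(X_{v_1}X_{v_2}^{\mathsf T}X_{v_3}X_{v_4}^{\mathsf T}).$$

Up to a permutation of columns, the $\{1,2\}$-flattening of $R^X$ is the Gram matrix of the matrices $X_vX_{v'}^{\mathsf T}$. These matrices form a tame tensor, so the Gram matrix has operator norm $O(1)$ and trace $O(t)$. The $\{1,4\}$-flattening is handled in the same way with $X_v^{\mathsf T}X_{v'}$. Therefore $|R^X|^2=O(\alpha t)$. Since $\Theta$ is tame, also $|R^\Theta|^2=O(\alpha t)$.

Let $K=\sum_v\Theta_v\otimes X_v$, and view $Y,Y'$ as matrices with column index $w$. In Schatten norms, $\|K\|_4^4=\langle R^\Theta,R^X\rangle=O(\alpha t)$. Hence

$$|\Theta|^2=\mathrm{tr}(Y^{\mathsf T}KY')\le\|Y\|_4\|K\|_4\|Y'\|_2=O(\alpha^{1/4}t).\qquad\square$$

Consider tensors with one *root* leg and $r\ge2$ other legs, called *slots*. Call $J$ *prime* if $Q_SJ=0$ whenever both $S$ and $S^c$ contain at least two legs. For $r=2$ this condition is empty.

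Let $P$ project onto the prime tensors that are fixed by $Q_{\{j\}}$ for every slot $j$. By Lemma 4.1, $P$ preserves $\mathcal T$ and commutes with bounded operators on a single slot.

Now consider a root leg together with $k$ copies of $V$. Let $\pi=\{S_1,\dots,S_r\}$ be a partition of these copies, always with at least two blocks. Put $Q_\pi=\prod_jQ_{S_j}$, and let $P_\pi$ be $P$ with the blocks as slots.

A *$\pi$-graft* is obtained as follows. Take a prime $J\in\mathcal T$ with $r$ slots, such that at least one of its legs is $V$. Contract each slot $j$ with one leg of a tame tensor $Y_j$ whose other legs are $S_j$. A $\pi$-graft lies in $\mathcal T$ and is fixed by $P_\pi$.

**Lemma 4.3.** *Grafts for distinct partitions are orthogonal. If the root is $V$ and $k\ge2$, then every $T\in\mathcal T$ is the orthogonal sum of the tensors $P_\pi T$.*

*Proof.* Take $\pi\ne\pi'$, named so that $\pi'$ does not refine $\pi$. Some block $S'_1$ of $\pi'$ meets at least two blocks of $\pi$.

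By Lemma 4.1(e), a $\pi'$-graft is a limit of tensors $(\bigotimes_jA'_j)T'$ with all factors tame. The inner product of such a tensor with the $\pi$-graft is $(J,\Theta)$, where $\Theta$ is the network formed by $T'$, the $A'_j$ and the $Y_i$.

Suppose $r\ge3$. Choose between $2$ and $r-1$ blocks of $\pi$, all meeting $S'_1$ and including every block contained in $S'_1$. This is possible because $S'_1$ is a proper subset. The corresponding $Y_i$ contract with $A'_1$ to a tame tensor. Every remaining $Y_i$ meets some $A'_j$ with $j\ne1$, so the rest of the network is tame too. By Lemma 4.1(b), $\Theta$ is fixed by $Q_S$, where $S$ is the chosen set of slots. Since $J$ is prime, $(J,\Theta)=0$.

Suppose $r=2$. Name the blocks so that $S_2\not\subset S'_1$. Divide the network into three groups: $\{A'_1,Y_1\}$, $\{Y_2\}$, and everything else. Each group contracts to a tame tensor with one free leg, and every two groups are adjacent. Lemma 4.2 gives $\|\Theta\|=0$. This proves the first claim.

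Now let the root be $V$. For tame $T$, Lemma 4.1(e) shows that $P_\pi T$ is a limit of the grafts $(\bigotimes_jA_j)P_\pi T$. So the projections $P_\pi$ are mutually orthogonal on $\mathcal T$.

It remains to show that if all $P_\pi T$ vanish, then $T=0$. We prove $Q_\pi T=0$ by induction on the number of blocks. By induction, $Q_SQ_\pi T=0$ for every union $S$ of between $2$ and $r-1$ blocks. So $Q_\pi T$ is prime and equals $P_\pi T=0$. For the partition into singletons $Q_\pi=I$, because $\dim V=t$. $\square$

### 4.3. Periodic maps

Rescale so that $\sigma<1<\sigma'$. Let $Z'$ be a standard Gaussian with correlation $\sigma$ to $Z$, and define

$$u(Z)=\mathbb E[\sigma Z'-e_\sigma(\sigma Z')\mid Z].$$

The vector $Z$ is $\sigma Z'$ plus independent noise, and convolution preserves periodicity. Therefore

$$\mathbb E[u(Z)g(Z)]=0\quad\text{for every bounded periodic function }g.\tag{5}$$

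Also $u_1=\sigma^2(1-a(\sigma))I$. Fact 2.2 and the bound $\binom\ell k\sigma^{2\ell}\le(1-\sigma^2)^{-k}$ give

$$\mathbb E|\nabla^ku(Z)|^2\le C^kk!\,t.\tag{6}$$

Let $\mathcal L$ consist of the maps $\chi=\phi*\gamma_s$, where $s>0$ is fixed and $\phi$ is periodic, equivariant and $O(1)$-Lipschitz, with values in any finite-dimensional representation $W$.

**Lemma 4.4.** *For $\chi\in\mathcal L$ and $k\ge1$, all flattenings of $\nabla^k\chi(z)$ have operator norm at most $C^k\sqrt{k!}$, uniformly in $z$ and $m$.*

*Proof.* Consider a cut with the output and $i$ derivative legs on one side, and $j+1$ derivative legs on the other. Test it against unit tensors $X,Y$. Let $H_i$ be the Hermite tensors, and let $\xi,\xi'$ be independent standard Gaussians. Gaussian integration by parts expresses the value as

$$(2/s)^{(k-1)/2}\,\mathbb E\big\langle X[H_i(\xi)],\ \nabla\phi\big(z+\sqrt{s/2}(\xi+\xi')\big)\,Y[H_j(\xi')]\big\rangle.$$

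The Jacobian has operator norm $O(1)$, and the two vectors have mean squares at most $i!$ and $j!$. $\square$

It follows that each $\chi_k$ with $k\ge1$ is tame, and that $\mathcal L$ is closed under differentiation. It is also closed under finite direct sums and bounded equivariant linear maps.

Let $F=\bigoplus_{k\ge1}V^{\otimes k}$. Regard $\hat\chi=(\chi_k/\sqrt{k!})_k$ as an operator from $W$ to $F$. Its norm is $O(1)$ by the Gaussian Poincaré inequality. Moreover,

$$\sum_kk|\chi_k|^2/k!=\mathbb E|\nabla\chi(Z)|^2=O(t).\tag{7}$$

So $|\hat\chi|=O(\sqrt t)$, and $\mathrm{Lim}$ may be exchanged with Hermite sums involving $\chi$.

For $\mathbf k=(k_1,\dots,k_r)$ with positive entries, write $k=\sum_jk_j$ and $\mathbf k!=\prod_jk_j!$. The next lemma says that grafts of periodic maps are orthogonal to $u$, just as periodic maps are.

**Lemma 4.5.** *Let $\chi\in\mathcal L$ take values in $W$. Let $J\in\mathcal T$ be prime, with root $V$ and $r\ge2$ slots equal to $W$. If $r=2$, assume that $J$ is tame. Then*

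$$\sum_{\mathbf k}\frac1{\mathbf k!}\big(u_k,\ (\chi_{k_1}\otimes\dots\otimes\chi_{k_r})J\big)=0.$$

*Proof.* Apply Fact 2.3 with $\varphi^0=u$ and $\varphi^1=\dots=\varphi^r=\chi$, and put $M(\theta)=(J,\kappa(\theta))$. Every term in the moment expansion of $\kappa(1)$ has a factor of the form (5). Hence $M(1)=0$. We now compute $M(1)$ from the Taylor series at zero.

*Analyticity.* Contract a connected network with $e$ edges one vertex at a time, starting at $0$ and following a spanning tree. Each new vertex acts through a flattening, since its output stays free. By (6) and Lemma 4.4,

$$\mathbb E|N_\Delta|\le\sqrt t\,C^e\prod_j\sqrt{(\deg j)!}\le\sqrt t\,(2C)^ee!.$$

Differentiating the forest formula $p$ times produces exponentially many networks, each with at most $r+p$ edges. So the $p$-th derivative of $\langle J,\kappa\rangle/t$ is at most $C_1^{p+1}p!$ in absolute value on $[0,1]$, uniformly in $m$. Thus $M$ is real analytic on $[0,1]$, and its Taylor series at zero is the sum of $\theta^{|\Delta|}(J,\bar N_\Delta)/\prod\Delta_{ij}!$ over connected $\Delta$.

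*Only stars contribute.* If $\Delta$ has two disjoint edges, its vertices split into two connected sets $S,S^c$, each of size at least two. Each set contracts to a tensor of length $O(\sqrt t)$, where we start from $u$ in the set containing it. By Lemma 4.1(b) and primality, $(J,\bar N_\Delta)=0$.

Otherwise $\Delta$ is a star or a triangle, possibly with multiple edges. For a triangle we have $r=2$. Then $(J,\bar N_\Delta)$ is the inner product of a coefficient of $u$ with the triangle formed by $J$ and two coefficients of $\chi$. It vanishes by Lemma 4.2.

*The star series converges absolutely at $\theta=1$.* Fix a center $i$ and multiplicities $\mathbf k=(k_j)_{j\ne i}$. The star contributes $(\varphi^i_k,Y_{\mathbf k})/\mathbf k!$, where $Y_{\mathbf k}$ is $J$ with $\varphi^j_{k_j}$ attached at each leg $j\ne i$.

We may replace the coefficient of $u$ by its projection onto $\mathcal T$, because the rest of the network lies in $\mathcal T$. Then $Y_{\mathbf k}$ is a limit of grafts rooted at $i$. Here continuity in the coefficient of $u$ follows from Schur's lemma. The same lemma and the boundedness of $\hat\chi$ give $\sum_{\mathbf k}\|Y_{\mathbf k}\|^2/\mathbf k!<\infty$.

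Since $\varphi^i_k$ is symmetric, all $k!/\mathbf k!$ placements of $Y_{\mathbf k}$ on ordered partitions have the same inner product with it. Placements on distinct unordered partitions are orthogonal by Lemma 4.3, and each partition has $r!$ orderings. Bessel's inequality followed by Cauchy–Schwarz gives

$$\sum_{\mathbf k}\frac{|(\varphi^i_k,Y_{\mathbf k})|}{\mathbf k!}\le\Big(r!\sum_{k\ge1}\frac{\|\varphi^i_k\|^2}{k!}\Big)^{1/2}\Big(\sum_{\mathbf k}\frac{\|Y_{\mathbf k}\|^2}{\mathbf k!}\Big)^{1/2}<\infty.$$

By analyticity, and by continuity at $1$, the star contributions sum to $M(1)=0$.

*Stars with center $i\ne0$ sum to zero.* Fix the $k_j$ for $j\ne0,i$, and let $p$ be their sum. Attach these $\chi_{k_j}$ to $J$, and contract the resulting constant tensor with $\nabla^p\chi(z)$. This defines a $V$-valued map $\zeta\in\mathcal L$. The sum over $k_0$ is a constant multiple of

$$\sum_{k_0}\frac{(u_{k_0},\zeta_{k_0})}{k_0!}=\mathrm{Lim}\,\frac1t\mathbb E\langle u(Z),\zeta(Z)\rangle,$$

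which vanishes by (5). The stars with center $0$ remain, and they form the sum in the statement. $\square$

### 4.4. Isolating the linear term

*Proof of Lemma 3.3.* Let $\psi=\varphi*\gamma_{\sigma'^2-1}\in\mathcal L$, and let $\bar u_k$ be the projection of $u_k$ onto $\mathcal T$. For $r\ge2$, define two tensors with root $V$ and $r$ slots equal to $F$:

$$\Psi_r=\bigoplus_{\mathbf k}\frac{P\psi_k}{\sqrt{\mathbf k!}},\qquad\Upsilon_r=\bigoplus_{\mathbf k}\frac{P\bar u_k}{\sqrt{\mathbf k!}}.$$

In the summand $\mathbf k$, the derivative legs are grouped into slots of sizes $k_1,\dots,k_r$. By Lemma 4.3 and a count of ordered partitions, both sums converge, and (5) becomes

$$0=\sum_{k\ge1}\frac{(u_k,\psi_k)}{k!}=(u_1,\psi_1)+\sum_{r\ge2}\frac{(\Upsilon_r,\Psi_r)}{r!}.\tag{8}$$

We show that $(\Upsilon_r,\Psi_r)=0$ for each $r$. Put $\chi=(\nabla\psi,\dots,\nabla^N\psi)\in\mathcal L$. Let $\Pi$ be the spectral projection of $\hat\chi\hat\chi^*$ onto $(\delta,\infty)$. It acts on $F$ and has rank $O(t)$ for fixed $N$ and $\delta$.

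Fix $k_2,\dots,k_r$ with sum $p\le N$, and consider

$$X=\bigoplus_{k_1}\psi_{k_1+p}/\sqrt{k_1!}.$$

Flattened along its first slot, $X$ is exactly the operator $\widehat{\nabla^p\psi}$. Hence $XX^*\preceq\hat\chi\hat\chi^*$, and $(I-\Pi)X$ has operator norm at most $\sqrt\delta$. Lemma 4.1(c) gives $\Pi X\to Q_{\{1\}}X$ as $\delta\to0$, and so $\Pi PX\to PX$.

The components of $\Psi_r$ with $p>N$ have total norm tending to zero as $N\to\infty$. The same reasoning applies to every slot. Therefore $\Pi^{\otimes r}\Psi_r\to\Psi_r$, if we let $\delta\to0$ and then $N\to\infty$.

On the other hand, $\Pi=\hat\chi E$ for an operator $E$ of norm at most $\delta^{-1/2}$. Thus

$$\Pi^{\otimes r}\Psi_r=\hat\chi^{\otimes r}J,\qquad J=E^{\otimes r}\Psi_r,$$

and $J$ is prime and lies in $\mathcal T$. The components of $\hat\chi^{\otimes r}J$ are grafts, so they lie in $\mathcal T$ and are fixed by $P$. Hence $(\Upsilon_r,\hat\chi^{\otimes r}J)$ is the sum in Lemma 4.5, and it vanishes. When $r=2$, we first approximate $J$ by tame tensors and use the boundedness of $\hat\chi$.

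It follows that $(\Upsilon_r,\Psi_r)=0$, and (8) reduces to

$$0=(u_1,\psi_1)=\mathrm{Lim}\ \sigma^2(1-a(\sigma))\cdot\frac1t\,\mathbb E(\mathrm{div}\,\varphi)(\sigma'Z).\qquad\square$$

## A. Collision probabilities

*Proof of Lemma 3.1.* The random shift makes the first projected point uniform in its cell, independently of $A$. Hence

$$p(s)=\Pr[U+sZ\in\mathcal V]=\langle1_{\mathcal V},1_{\mathcal V}*\gamma_{s^2}\rangle.$$

This is nonincreasing in $s$ because $\mathcal V$ is convex.

For the upper bound, the Riesz rearrangement inequality lets us replace $\mathcal V$ by the ball of volume one. Two such balls at distance $\ell\le2r_t$ intersect inside a ball of radius $\sqrt{r_t^2-\ell^2/4}$. So at every distance their overlap is at most $\exp(-t\ell^2/(8r_t^2))$. Taking the expectation with $\ell=s|Z|$ gives the stated bound.

For the lower bound, convolution with $\gamma_{s^2}$ is positive semidefinite. Apply Cauchy–Schwarz for this form to $1_{\mathcal V}$ and $\gamma_{2G-s^2}$, and then Jensen's inequality:

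$$p(s)\ge\frac{(\mathbb E\gamma_{2G}(U))^2}{\gamma_{4G-s^2}(0)}\ge\frac{(2\pi(4G-s^2))^{t/2}}{(4\pi G)^te^{t/2}}=\left(\frac{1-s^2/(4G)}{2\pi eG}\right)^{t/2}.\qquad\square$$
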